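\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Communication-Free Nash Equilibrium Seeking in Subpolynomially Many Rounds for Microgrids on Linearized Two-Dimensional Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generation game of Chen and Zhu, microgrids seek a Nash equilibrium while each observes only the voltage angle at its own bus. On a two-dimensional grid with $N$ microgrids, the best guarantees known to us require at least order $\sqrt N$ measurement rounds. We show that this barrier can be removed. Consider the DC power flow model on a square mesh, possibly irregular, with a microgrid at every bus, known line data, bounded loads, and susceptances and capacities in a fixed positive range. For every $\delta>0$ and all large $N$, we construct a protocol that with high probability brings every microgrid within $\epsilon$ of its equilibrium generation in $N^{\delta}\log^3(1/\epsilon)$ rounds, for $2^{-N}\le\epsilon\le1/2$. It respects the capacity limits and tolerates adversarial measurement errors that are polynomially small in $1/N$ and $\epsilon$. The main step shows that all microgrids can signal to their neighbors through the power flow almost simultaneously, although every injection is felt with nearly equal strength at every bus. On a uniform radial feeder with the same measurement precision, every protocol needs order $N/\log N$ rounds. The mesh result is asymptotic, and its constants are far from practical.
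\end{abstract}

\section{Introduction}
A controller that relies on a communication network inherits the cost and the failures of that network. For this reason, Chen and Zhu \cite{chen} proposed that competing microgrids coordinate through the power grid alone. Each microgrid reads the voltage angle at its bus with a phasor measurement unit (PMU) and plays a best response. They proved convergence to the Nash equilibrium (NE) under a weak-coupling condition, and they assessed resiliency by the number of steps needed to recover from a fault.

The weak-coupling condition fails on large meshes. Damped and accelerated local updates still converge, but their guarantees depend on the condition number of the network and amount to at least order $\sqrt N$ rounds for $N$ microgrids. This slowness may look like the price of giving up communication. A PMU returns one number per round, and that number mixes the actions of all players with nearly equal weights.

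In this paper, we show that on two-dimensional meshes the price is smaller than any power of $N$. We keep the linear power flow model and the known line data of \cite{chen}. We assume a microgrid at every bus, uniformly bounded parameters and polynomially accurate PMUs. The microgrids follow a common protocol, in which they may use small changes of generation as signals. Our contributions are the following.
\begin{enumerate}
\item We prove that on such meshes the NE, with capacity limits, is reached to polynomial accuracy in $N^{o(1)}$ rounds with high probability (Theorem~\ref{main}).
\item We prove that every microgrid can send a bit to its neighbors in $N^{o(1)}$ rounds in total (Theorem~\ref{exchange}). The proof rests on a determinant argument that needs no symmetry, randomness or genericity of the line parameters.
\item We show that a condition on the topology is needed. On a uniform radial feeder with the same PMU precision, every protocol takes $\Omega(N/\log N)$ rounds (Proposition~\ref{feeder}).
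\end{enumerate}

\subsection{Related Work}
The game of \cite{chen} has the same mathematical form as linearized local voltage control. In that setting, Zhang \textit{et al.} \cite{zhang} observed that network depth limits a local algorithm, and Zhu and Liu \cite{zhuliu} analyzed diagonally scaled gradient projection. Kekatos \textit{et al.} \cite{kekatos} used momentum to obtain $O(\sqrt\kappa\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number. This is the best previous guarantee that we know. Bolognani \textit{et al.} \cite{bolognani} exhibited a steady-state limitation of a class of local controllers, whereas our subject is speed.

Signaling through bus voltages is the idea of \emph{power talk}, due to Angjelichinoski \textit{et al.} \cite{talk,multibus}. In \cite{training}, every controller reconstructs the whole system in this way. That scheme needs no line data, but it takes at least linearly many rounds.

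Using relays to cancel interference is known in wireless networks \cite{rankov,geng}. For generic channels, the scheme of \cite{rankov} serves $K$ pairs with about $K^2$ relays, which again gives a square root. Hierarchical cooperation \cite{ozgur} has subpolynomial overhead, but it uses path loss and random phases. Our channel has neither.

Three supporting steps adapt known techniques. Lemma~\ref{lowrank} follows the low-rank approximation of elliptic Green's functions \cite{bebendorf} and the dimension bounds for harmonic functions in \cite{colding,kleiner}. Lemma~\ref{long} uses the fictitious domain method \cite{astrakhantsev}. Lemma~\ref{decomp} and the multilevel convergence argument are versions of Tai's constraint decomposition \cite{tai}, surveyed in \cite{graeser}. We prove the forms that we need.

\subsection{Organization of the Paper}
Section~\ref{problem} gives the model and the main theorem. Section~\ref{analysis} builds local communication from PMU readings, and Section~\ref{scheme} uses it to compute the NE. Section~\ref{resiliency} discusses faults and limitations. Section~\ref{case} treats the radial feeder, and Section~\ref{conclusion} concludes. The longer proofs are in the appendices.

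\subsection{Notations and Conventions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\one_X$ for the indicator vector of a set or bus $X$, and $M_{XY}$ for a submatrix. Also, $\osc_X f:=\max_X f-\min_X f$, and $\log$ has base two. Positive constants $c,C$ depend only on the parameters $\Lambda$ and $\delta$ introduced below, and they may change from line to line. The relation $u\lesssim v$ means $u\le(\log N)^Cv$. Statements about meshes are made for $N$ sufficiently large in terms of $\Lambda$ and $\delta$.

\section{Problem Formulation}\label{problem}
\subsection{Power Flow Preliminaries}
The grid consists of a set $V$ of $N$ microgrid buses and a slack bus, which is tied by one line to a bus $o\in V$. Line $xy$ has susceptance $b_{xy}>0$. Let $L$ be the weighted Laplacian with the slack row and column deleted, and put $S:=L^{-1}$ and $\|f\|_L^2:=f^\top Lf$. With generations $p$ and fixed net loads $d$, the DC approximation gives the voltage angles
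\[
\theta=S(p-d).
\]

For lattice points, $|x-y|$ is the distance in the maximum norm, and $B(x,s):=\{y\in V:|x-y|\le s\}$. Two points are \emph{adjacent} if their Euclidean distance is one.

\begin{definition}[Mesh]
Let $\Lambda\ge2$ be an integer. The grid is a \emph{$\Lambda$-mesh} if $V=\{0,\dots,2^J\}^2$ for some $J$ and the following hold.
\begin{itemize}
\item[(M1)] Lines in $V$ join buses at distance at most $\Lambda$, with at most one line per pair. All susceptances lie in $[1/\Lambda,\Lambda]$.
\item[(M2)] Any two adjacent points $x,y$ are joined by a path of at most $\Lambda$ lines inside $B(x,\Lambda)$.
\end{itemize}
\end{definition}

The coordinates only label the buses. The lines may form an irregular pattern, and their susceptances are arbitrary within the stated range. For $X\subseteq V$, let $\E_X(f)$ be the sum of $(f(x)-f(y))^2$ over adjacent pairs in $X$.

\begin{lemma}\label{basic}
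On a $\Lambda$-mesh, the following hold with constants that depend only on $\Lambda$.
\begin{itemize}
\item[(a)] $\|L\|\le C$, and $c\|f\|_L^2\le\E_V(f)+f(o)^2\le C\|f\|_L^2$.
\item[(b)] $(\osc_Xf)^2\le CJ\,\E_X(f)$ for every rectangle $X\subseteq V$ of aspect ratio at most $8$.
\item[(c)] $\|f\|_\infty^2\le CJ\|f\|_L^2$, and $1/\Lambda\le S_{xy}\le CJ$ for all $x,y$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), degrees are bounded, and we can route lines along short lattice paths and adjacent pairs along the paths of (M2). Part (b) restates the classical fact that effective resistances in an $m\times m$ lattice are $O(\log m)$ \cite{chandra}, applied to boundedly many overlapping squares that cover $X$. The first bound in (c) follows from (a) and (b). It gives $S_{xx}\le CJ$, and hence $S_{xy}\le CJ$. By the maximum principle, each column of $S$ is smallest at $o$, where it equals the reactance of the slack line.
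\end{proof}

\subsection{Game-Theoretic Framework}
As in \cite{chen}, microgrid $x$ chooses $p_x\in[0,\bar p_x]$. Up to a constant, its cost is
\[
(\psi_x-\zeta)p_x+\tfrac12\eta_x^2\theta_x^2,
\]
where $\psi_x$ is its unit cost, $\zeta$ is the market price and $\eta_x>0$. Put $\gamma_x:=(\zeta-\psi_x)/(\eta_x^2S_{xx})$. The marginal cost has the sign of $\theta_x-\gamma_x$. Thus a feasible $p$ is an NE exactly when $p_x=\bar p_x$ wherever $\theta_x<\gamma_x$ and $p_x=0$ wherever $\theta_x>\gamma_x$. With $p=L\theta+d$, these are the optimality conditions of the strongly convex function
\begin{equation}\label{potential}
F_d(\theta):=\tfrac12\|\theta\|_L^2+d^\top\theta+\sum_{x\in V}\bar p_x(\gamma_x-\theta_x)_+ .
\end{equation}
The unique NE is therefore $p^*=L\theta^*+d$, where $\theta^*$ minimizes $F_d$. We assume
\begin{equation}\label{bounds}
1/\Lambda\le\bar p_x\le\Lambda,\qquad |d_x|\le\Lambda,\qquad x\in V.
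\end{equation}
The values $\gamma_x$ are arbitrary.

\subsection{PMU-Enabled Protocols}
\begin{definition}[Protocol]\label{protocol}
Microgrid $x$ knows the grid and its own $\bar p_x$ and $\gamma_x$. It is not given $d$ or the data of other players. In each synchronous round, it chooses $p_x\in[0,\bar p_x]$ from this knowledge, its earlier readings and its private random numbers. It then reads $\theta_x$ with an error of magnitude at most $\sigma$. The errors may be chosen by an adversary who sees everything that has happened so far. After the last round, the microgrid outputs a feasible generation $\hat p_x$.
\end{definition}

\begin{theorem}\label{main}
For every integer $\Lambda\ge2$ and every $\delta\in(0,1]$, there is an $N_0$ with the following property. Take a $\Lambda$-mesh with $N\ge N_0$ buses, and let
\[
2^{-N}\le\epsilon\le1/2,\qquad \sigma\le\min\{N^{-15},\epsilon N^{-2}\}.
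\]
Then there is a protocol with at most $N^\delta\log^3(1/\epsilon)$ rounds such that, for every game satisfying \eqref{bounds} and every adversary, $\|\hat p-p^*\|_\infty\le\epsilon$ with probability at least $1-1/N$.
\end{theorem}
\begin{proof}
See Section~\ref{rate}.
\end{proof}

\begin{remark}
The sufficient condition of \cite{chen} is $(N-1)\max_{x\ne y}S_{xy}/S_{xx}<1$, which fails on large meshes by Lemma~\ref{basic}(c). Moreover, for any positive diagonal matrix $\Gamma$, the matrix $\Gamma^{1/2}S\Gamma^{1/2}$ has largest eigenvalue at least $\operatorname{tr}\Gamma/\Lambda$ and smallest eigenvalue at most $\Lambda\min_x\Gamma_{xx}$. Hence $\sqrt\kappa\ge\sqrt N/\Lambda$ for every choice of local gains.
\end{remark}

\section{Analysis of the Grid as a Channel}\label{analysis}
In this section, we let every microgrid send a bit to its neighbors. By Lemma~\ref{basic}(c), distant senders interfere almost as strongly as nearby ones, so spacing them apart is not enough. We use the fact that distant interference is nearly confined to a space of bounded dimension.

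\subsection{Probes and Cells}
The protocol begins with a baseline round at $p=\bar p/2$. To \emph{probe} with a vector $u$, where $\|u\|_\infty\le N^2$ and bus $x$ knows $u(x)$, the microgrids generate $\bar p/2+N^{-3}u$. This is feasible. After subtracting its baseline reading and rescaling, bus $x$ knows $(Su)(x)$ within $N^{-11}$. If a failed run ever calls for a larger entry, that entry is replaced by zero.

Put $\rho:=\lceil N^{\delta/4}\rceil$. The \emph{cell} of bus $a$ is $U_a:=B(a,3R)$, where the constant $R$ is fixed in \eqref{radius} below.

\begin{lemma}\label{lowrank}
There is an $r=r(\Lambda,\delta)$ such that the following holds for any constant $R$ and large $N$. Each bus $a$ has a subspace $\mathcal H_a\subseteq\R^{U_a}$ of dimension at most $r$ whose orthogonal projector $P_a$ satisfies
\[
\|(I-P_a)S_{U_az}\|\le N^{-13}\qquad\text{for all }z\notin B(a,\rho).
\]
\end{lemma}
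\begin{proof}
See Appendix~\ref{applow}.
\end{proof}

Call a set $\mathcal A$ of senders \emph{sparse} if its members are at mutual distance at least $2\rho$. Since $S$ is symmetric, distinct $a,a'$ in a sparse set satisfy
\begin{equation}\label{coupling}
\|S_{U_aU_{a'}}-P_aS_{U_aU_{a'}}P_{a'}\|\le CN^{-13}.
\end{equation}
Thus a cell hears the other cells almost only through $\mathcal H_a$, and it is almost inaudible to them when its injection is orthogonal to $\mathcal H_a$. We set
\[
D:=r+1,\qquad k:=4(8\Lambda+1)^2D.
\]

\subsection{Silent Relaying}
Fix $a$ and drop the subscript. The sender probes with $\beta\one_a$, and the buses of its cell then retransmit combinations of their own readings. A \emph{relay program} of length $\tau$ is a list of coefficients $m_x^{t,s}$, with $x\in U$ and $0\le s<t\le\tau$. It acts by
\begin{equation}\label{cell}
y^0=\beta S_{Ua}+h^0+e^0,\qquad
u^t(x)=\sum_{s<t}m_x^{t,s}y^s(x),\qquad
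y^t=S_{UU}u^t+h^t+e^t.
\end{equation}
Here $h^t\in\mathcal H$ represents interference, and $e^t\in\R^U$ represents errors.

The program is \emph{silent} if, in the absence of errors, $Pu^t=0$ for all $t\ge1$, all $\beta$ and all $h^0,h^1,\dots\in\mathcal H$. We require this for the interference of every round, because otherwise errors could grow by a factor $N$ per round.

In the \emph{nominal run}, all errors vanish and $h^t=0$ for $t\ge1$. The readings then depend only on $\xi:=(\beta,h^0)$, which we regard as a vector in $\R^D$ by choosing an orthonormal basis of $\mathcal H$. Write the nominal readings as $y^s(x)=\langle\phi_x^s,\xi\rangle$. The \emph{information matrix} of bus $x$ is
\[
A_x:=N^{-20}I+\sum_{s=0}^{\tau}\phi_x^s(\phi_x^s)^\top .
\]
The next lemma is the main step of the paper. It says that, with boundedly many exceptions, the knowledge of a bus can be shared silently with the buses around it.

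\begin{lemma}\label{good}
There are integers $C_*$ and $q_*$, depending only on $\Lambda$ and $\delta$, such that the following holds for any constant $R\ge k+2\Lambda$ and large $N$. For all but at most $q_*$ buses $x\in B(a,R)$, there is a silent program, with length and coefficient magnitudes at most $C_*$, after which
\begin{equation}\label{agree}
A_x\preceq NA_y\qquad\text{for all }y\in B(x,k).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appgood}.
\end{proof}

\begin{remark}
The proof tracks $\prod_x\det A_x$. Because $S^{-1}$ is supported on the lines, each line whose ends have very different information forces this product to grow under relaying. Silence removes only a bounded number of these growth factors. The product has a limited range, so it cannot keep growing.
\end{remark}

We call the buses provided by Lemma~\ref{good} \emph{good for $a$}, and we fix
\begin{equation}\label{radius}
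R:=k+\Lambda(2k^2+2q_*+3).
\end{equation}
There is no circularity, because $r$, $k$ and $q_*$ do not depend on $R$.

\begin{lemma}\label{parallel}
Let $\mathcal A$ be sparse and $|\beta_a|\le2$ for $a\in\mathcal A$. Suppose that $u^0=\sum_{a\in\mathcal A}\beta_a\one_a$ has been probed, and put $f:=Su^0$. For each $a$, choose a bus $x_a$ that is good for $a$. Then, in $C_*$ further rounds and for all $a$ at once, every bus of $B(x_a,k)$ can compute $f(x_a)$ within $N^{-8}$.
\end{lemma}
\begin{proof}
Run the programs of all the $x_a$ together, padded with zero rounds. By \eqref{coupling}, each cell obeys \eqref{cell} with
\[
h_a^t=\sum_{a'\ne a}P_aS_{U_aU_{a'}}P_{a'}u_{a'}^t,\qquad
\|e_a^t\|\lesssim N^{-12}\max_{a'}\|u_{a'}^t\|+N^{-11}.
\]
In particular, $\|h_a^0\|\lesssim N$. Every quantity in \eqref{cell} is a linear function of $\beta$ and the vectors $h^s,e^s$, with norm $\lesssim1$. By silence, $P_au_a^t$ depends only on $e_a^0,\dots,e_a^{t-1}$ when $t\ge1$. Induction over the boundedly many rounds gives
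\[
\|u_a^t\|\lesssim N,\qquad \|e_a^t\|\lesssim N^{-11},\qquad \|h_a^t\|\lesssim N^{-10}\quad(t\ge1).
\]
So all readings differ from their nominal values by $\lesssim N^{-10}$. The same bound holds for $|f(x_a)-\langle v,\xi\rangle|$, where $v:=\phi_{x_a}^0$.

Let $w\in B(x_a,k)$, and put $z:=A_w^{-1}v$ and $c_s:=\langle\phi_w^s,z\rangle$. By \eqref{agree},
\[
v=N^{-20}z+\sum_sc_s\phi_w^s,\qquad
N^{-20}\|z\|^2+\sum_sc_s^2=v^\top A_w^{-1}v\le Nv^\top A_{x_a}^{-1}v\le N.
\]
Bus $w$ computes $\sum_sc_sy^s(w)$. Since $\|\xi\|\lesssim N$, its error is $\lesssim N^{-19/2}\cdot N+N^{1/2}\cdot N^{-10}$, and hence below $N^{-8}$.
\end{proof}

\subsection{Exchange Between Neighbors}
Suppose that $o\notin U_a$. For $1\le i\le k^2+q_*+1$, define the \emph{shell vector}
\[
\lambda_{a,i}:=L\one_{B(a,2\Lambda i)}.
\]
It is supported where $(2i-1)\Lambda<|x-a|\le(2i+1)\Lambda$. These supports are disjoint and lie in $B(a,R)$.

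\begin{lemma}\label{spread}
Let $\mathcal A$ be sparse. For each $a\in\mathcal A$, suppose that $o\notin U_a$, that $x_a\in B(a,R)$ is a prescribed bus, and that all buses of $B(x_a,k)$ hold the same bit. Then, in at most $C$ rounds and for all $a$ at once, every bus of $B(a,\Lambda)$ can learn that bit.
\end{lemma}
\begin{proof}
See Appendix~\ref{appspread}.
\end{proof}

\begin{theorem}\label{exchange}
Consider a sufficiently large $\Lambda$-mesh with \eqref{bounds} and $\sigma\le N^{-15}$, and let each bus hold one bit. In $\lesssim N^{\delta/2}$ rounds, every bus can learn the bits of all buses within distance $\Lambda$, with total failure probability at most $N^{-5}$.
\end{theorem}
\begin{proof}
The boundedly many buses $a$ with $o\in U_a$ probe with their bits one at a time. Everyone hears them, since $S_{xa}\ge1/\Lambda$. Divide the other buses into $4\rho^2$ sparse classes by their coordinates modulo $2\rho$, and serve the classes in turn.

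In a class $\mathcal A$, sender $a$ lets $\beta_a$ be its bit plus a fresh uniform random number from $[0,1/4]$. The senders probe with $\sum_a\beta_a\one_a$. Let $f$ be the exact response. For each $a$, Lemma~\ref{good} gives a shell vector $\lambda_{a,i}$ whose support consists of good buses. The cells process the boundedly many buses $x$ of these supports one after another, in lockstep.

By Lemma~\ref{parallel}, each bus of $B(x,k)$ estimates $f(x)$ within $N^{-8}$. It rounds the estimate to the nearest multiple of $1/N$. All these buses obtain the same number unless $f(x)$ is within $N^{-8}$ of a rounding threshold. Given the values of the other senders, $f(x)$ is uniform on an interval of length $S_{xa}/4\ge1/(4\Lambda)$. So this event has probability at most $CN^{-7}$, whatever the adversary does. There are at most $CN$ pairs $(a,x)$ over all classes, which gives the stated failure probability.

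The agreed number has $O(\log N)$ bits, and Lemma~\ref{spread} delivers them to $B(a,\Lambda)$. Every bus there can then evaluate
\[
\lambda_{a,i}^\top f=\one_{B(a,2\Lambda i)}^\top Lf=\beta_a
\]
within $C/N$ and recover the bit. Each class takes $O(\log N)$ rounds.
\end{proof}

We call one use of Theorem~\ref{exchange} an \emph{exchange}. We assume below that all exchanges succeed, and we account for failures at the end.

\section{Update Scheme for the Generation Game}\label{scheme}
If no capacity limit is active, then $p^*=L\gamma+d$, and exchanges between neighbors suffice to compute it. In general, the set of saturated microgrids depends on distant data. We therefore build links at every length scale and run a multilevel method over them.

\subsection{Long-Range Links}
\begin{lemma}\label{long}
Let $s\ge8\Lambda$ be an integer. Suppose that the full squares $\{x\in\mathbb Z^2:|x-a|\le3s\}$, $a\in\mathcal A$, lie in $V$, are disjoint and avoid $o$. Then, in $\lesssim N^{\delta/2}$ rounds and for all $a\in\mathcal A$ at once, bus $a$ can send a bit to all of $B(a,s)$.
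\end{lemma}
\begin{proof}
See Appendix~\ref{applong}.
\end{proof}

For $0\le j\le J$ and $z\in V\cap2^j\mathbb Z^2$, define the hat function
\[
\varphi_{j,z}(x):=(1-2^{-j}|x_1-z_1|)_+\,(1-2^{-j}|x_2-z_2|)_+ .
\]
We abbreviate $\alpha=(j,z)$. There are at most $CN$ hats, and $\|\varphi_\alpha\|_L\le C$ by Lemma~\ref{basic}(a).

\begin{corollary}\label{sums}
Suppose that, for each $\alpha$, every bus in the support of $\varphi_\alpha$ holds an $\ell$-bit integer. In $\lesssim\ell N^{\delta/2}$ rounds and for all $\alpha$, every bus in that support can learn the sum of these integers.
\end{corollary}
\begin{proof}
Treat the levels $j$ in turn, and fix a constant $j_0$ with $2^{j_0}\ge128\Lambda$. For $j\le j_0$, the supports have bounded size and exchanges suffice.

For $j>j_0$, use the tree of closed dyadic squares, each represented by its center. Assign each bus to one square of side $2^{j_0}$ that contains it, and collect its numbers at that center by exchanges. Pass partial sums up the tree to the squares of side $2^j$. Only four sums occur within such a square, one for each corner. The at most four squares around each corner $z$ combine their sums for $\varphi_{j,z}$, and the totals are passed back down.

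Each message joins the center of a square of side $2^i$, with $i>j_0$, to the center of a child or of a neighboring square of equal size. Route it by boundedly many hops of length $s=2^{i-4}$ on $s\mathbb Z^2$, staying at distance at least $4s$ from the boundary of $V$. For a given $i$, each point serves boundedly many messages. Group the senders by their coordinates modulo $7s$ and apply Lemma~\ref{long}. At most one sender per group is within $3s$ of $o$, and it probes alone.
\end{proof}

\subsection{PMU-Enabled Multilevel Algorithm}
Algorithm~\ref{alg} minimizes \eqref{potential} by line searches along all hats. The iterate $\vartheta$ is stored by the controllers, with $\vartheta_x$ at bus $x$. The physical generations stay near $\bar p/2$ until the end.

Partition the hats into $M\le CJ$ classes, with $M$ a power of two, so that the supports within a class are disjoint and no line joins two of them. This is possible by (M1).

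\begin{algorithm}[h]
\caption{PMU-enabled multilevel algorithm}\label{alg}
\begin{algorithmic}[1]
\State Round the baseline readings to a dyadic vector $\tilde\theta$, with error at most $\epsilon N^{-2}$, and exchange them
\State $\hat d\gets\bar p/2-L\tilde\theta$, \quad $F\gets F_{\hat d}$, \quad $\vartheta\gets0$, \quad $\omega\gets\epsilon^2N^{-3}$
\For{$\lceil CJ^3\log(N/\epsilon)\rceil$ iterations}
\State Exchange the entries of $\vartheta$ and compute $L\vartheta$
\State For each $\alpha$, find $t_\alpha$ minimizing $F(\vartheta+t\varphi_\alpha)$ over $|t|\le N^2$, up to an error $\omega$ in value
\State $\vartheta\gets\vartheta+M^{-1}\sum_\alpha t_\alpha\varphi_\alpha$
\EndFor
\State \textbf{return} $\hat p_x=$ the projection of $(L\vartheta+\hat d)_x$ onto $[0,\bar p_x]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{decomp}
Every $v\in\R^V$ can be written as $v=\sum_\alpha c_\alpha\varphi_\alpha$ with $\sum_\alpha c_\alpha^2\le CJ^2\|v\|_L^2$, in such a way that at each bus $x$ all nonzero terms $c_\alpha\varphi_\alpha(x)$ have the same sign.
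\end{lemma}
\begin{proof}
See Appendix~\ref{appdecomp}.
\end{proof}

\subsection{Convergence Rate Analysis}\label{rate}
\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Contraction.} Let $\hat\theta$ minimize $F$. Put $v:=\hat\theta-\vartheta$ and $\Delta:=F(\vartheta)-F(\hat\theta)$, so that $\Delta\ge\frac12\|v\|_L^2$. Initially,
\[
\Delta\le CN\|\hat\theta\|_\infty-\tfrac12\|\hat\theta\|_L^2\le CJN^2
\]
by Lemma~\ref{basic}(c). While this bound on $\Delta$ holds, $\|\vartheta\|_\infty\lesssim N$, and the coefficients of $v$ in Lemma~\ref{decomp} satisfy $|c_\alpha|\le N^2$.

If $g$ is convex on $\R$ and the numbers $t_i$ have the same sign, then $\sum_i[g(t+t_i)-g(t)]\le g(t+\sum_it_i)-g(t)$. Apply this at each bus to the last term of \eqref{potential}, and expand the other two terms. For $0\le\nu\le1$, we obtain
\begin{align*}
\sum_\alpha\big[F(\vartheta+\nu c_\alpha\varphi_\alpha)-F(\vartheta)\big]
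&\le F(\vartheta+\nu v)-F(\vartheta)+\frac{\nu^2}{2}\sum_\alpha c_\alpha^2\|\varphi_\alpha\|_L^2\\
&\le(-\nu+CJ^2\nu^2)\Delta .
\end{align*}
Take $\nu=c/J^2$. The changes of $F$ are additive within each class of hats, and the update is the average of the $M$ class updates. By convexity, the new gap satisfies
\[
\Delta^+\le\Delta+\frac1M\sum_\alpha\big[F(\vartheta+t_\alpha\varphi_\alpha)-F(\vartheta)\big]
\le(1-c/J^3)\Delta+CN\omega .
\]
So the initial bound persists, and $\Delta\le\epsilon^2/N$ at termination.

\emph{Accuracy.} We have $\|\hat d-d\|_\infty\le C\epsilon N^{-2}$. Subtracting the optimality conditions of $F_{\hat d}$ and $F_d$ gives $\|\hat\theta-\theta^*\|_L^2\le(d-\hat d)^\top(\hat\theta-\theta^*)$. Therefore
\[
\|\hat\theta-\theta^*\|_L^2\le(\hat d-d)^\top S(\hat d-d)\lesssim\epsilon^2N^{-2}.
\]
Since $\|L\|\le C$, we get $\|\hat p-p^*\|_\infty\le C\|\vartheta-\theta^*\|_L+\|\hat d-d\|_\infty\le\epsilon$.

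\emph{Rounds.} Put $\ell:=\log(N/\epsilon)$. The right derivative of $t\mapsto F(\vartheta+t\varphi_\alpha)$ is
\[
t\|\varphi_\alpha\|_L^2+\sum_x\varphi_\alpha(x)\Big[(L\vartheta+\hat d)_x-\bar p_x\,\one\{\vartheta_x+t\varphi_\alpha(x)<\gamma_x\}\Big].
\]
Its magnitude is at most $N^3$ for $|t|\le N^2$, and bus $x$ can compute its own summand. With summands rounded to $O(\ell)$ bits, Corollary~\ref{sums} gives all buses in the support the same estimate of the derivative, with error at most $\omega N^{-3}$.

They bisect the interval $[-N^2,N^2]$ according to the sign of this estimate. By convexity, a wrong sign raises the minimum over the retained interval by at most $\omega N^{-3}$ times the discarded length. Hence $O(\ell)$ bisection steps produce a valid $t_\alpha$, known throughout the support. All entries of $\vartheta$ remain dyadic numbers with $O(\ell)$ bits.

The total number of rounds is $\lesssim\ell^3N^{\delta/2}$, which is at most $N^\delta\log^3(1/\epsilon)$ for large $N$. There are thus at most $N^4$ exchanges. Each fails with conditional probability at most $N^{-5}$, so all succeed with probability at least $1-1/N$.
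\end{proof}

\section{Resiliency and Implementation}\label{resiliency}
All schedules and relay coefficients are determined by the grid and the target accuracy. After a generator breakdown or a load change that preserves \eqref{bounds}, the next complete run of the same protocol finds the new NE. After line outages, Theorem~\ref{main} applies again if the remaining grid is a $\Lambda$-mesh and the microgrids know it.

Theorem~\ref{main} describes what local measurements permit asymptotically, and it is not a deployable design. The threshold $N_0$ is enormous. The PMUs need only $O(\log(N/\epsilon))$ correct bits, but the exponent $15$, which we have not optimized, is beyond real devices. The loads must stay fixed during a run, and every microgrid must follow the protocol. We make no claim about the nonlinear power flow equations or about incentives to deviate during signaling.

\section{Case Study: A Radial Feeder}\label{case}
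Consider buses $1,\dots,N$ on a path, with the slack bus at position $0$ and unit susceptances. Let $\bar p_x=1$, $\gamma_x=0$ and $d\in\{1/4,3/4\}^N$. Then $p^*=d$.

\begin{proposition}\label{feeder}
Let $0<\sigma\le1$. Suppose that a protocol of $T$ rounds, in the sense of Definition~\ref{protocol}, achieves $\|\hat p-p^*\|_\infty<1/4$ with probability at least $1/2$ for every such $d$ and every adversary. Then
\[
T\ge\frac{N-1}{\log(17N^3/\sigma)} .
\]
\end{proposition}
\begin{proof}
Put $g:=4\lceil N^2/\sigma\rceil$. The adversary rounds the generations to a vector $\tilde p$ of multiples of $1/g$ and reports $\tilde\theta=S(\tilde p-d)$. The row sums of $S$ are at most $N^2$, so the errors are at most $\sigma$. Fix the random numbers so that the protocol succeeds for at least $2^{N-1}$ load vectors.

Among these vectors, the readings of bus $1$ determine $d$. Indeed, the readings of bus $x$ determine its generations and its output, and hence $d_x$. With $\tilde\theta_0=0$, the identity
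\[
\tilde\theta_{x+1}=2\tilde\theta_x-\tilde\theta_{x-1}-(\tilde p_x-d_x)
\]
then determines the readings of bus $x+1$. Each reading $\tilde\theta_1=\sum_x(\tilde p_x-d_x)$ takes at most $2Ng+1\le17N^3/\sigma$ values. Thus $(17N^3/\sigma)^T\ge2^{N-1}$.
\end{proof}

With $\sigma=N^{-15}$ and $\epsilon=1/5$, the feeder needs $\Omega(N/\log N)$ rounds, whereas $N^{o(1)}$ rounds suffice on every $\Lambda$-mesh with $\Lambda$ fixed.

\section{Conclusion}\label{conclusion}
We have shown that, under the DC model with known line data and polynomially accurate PMUs, microgrids that occupy a two-dimensional mesh with bounded parameters can reach their Nash equilibrium in subpolynomially many rounds without a communication network. The square root of the condition number is therefore not a limit of local measurement itself. It remains open whether polylogarithmically many rounds suffice, how far the precision can be lowered, and which other topologies admit a fast protocol.

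\appendices
\section{Proof of Lemma~\ref{lowrank}}\label{applow}
\begin{proof}
In this proof, the constants $c,C,C_1$ depend only on $\Lambda$. Expanding line by line shows that any $f,\chi\in\R^V$ satisfy
\begin{equation}\label{cutoff}
\|\chi f\|_L^2=(\chi^2f)^\top Lf+\sum_{\text{lines }xy\text{ in }V}b_{xy}f(x)f(y)\big(\chi(x)-\chi(y)\big)^2,
\end{equation}
where products are pointwise.

For $2^j\ge8\Lambda$, put $B_j:=B(a,2^j)$. Let $X_j$ be the space of functions $f$ on $B_j$ with $Lf=0$ on $B(a,2^j-\Lambda)$, equipped with the Euclidean norm. Restriction defines $T_j:X_{j+1}\to X_j$ with $\|T_j\|\le1$.

Take $\chi$ equal to one on $B_j$, equal to zero outside $B(a,\frac32\cdot2^j)$, and with slope at most $C2^{-j}$. For $f\in X_{j+1}$, the first term on the right of \eqref{cutoff} vanishes. Hence
\[
\E_{B_j}(f)\le C\|\chi f\|_L^2\le C4^{-j}\|f\|^2 .
\]
The set $B_j$ is a rectangle with at most $2^{j+1}+1$ points per side. The cosine basis diagonalizes the form $\E_{B_j}$ and shows that its $i$th smallest eigenvalue is at least $c(i-1)4^{-j}$. By the min-max principle, the singular values of $T_j$ satisfy $s_i(T_j)\le C_1/\sqrt i$.

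Horn's inequality \cite[Thm.~3.3.4]{horn} states that $\prod_{i\le r}s_i(TT')\le\prod_{i\le r}s_i(T)s_i(T')$. For a product $T$ of $m$ consecutive restrictions, it gives
\[
s_r(T)\le\Big(\prod_{i\le r}s_i(T)\Big)^{1/r}\le\big(C_1(r!)^{-1/(2r)}\big)^m\le\big(C_1\sqrt{3/r}\big)^m .
\]
Choose $r$ with $C_1\sqrt{3/r}\le2^{-70/\delta}$. Let $T$ restrict from the largest $B_j$ with $2^j\le\rho$ to the smallest one with $2^j\ge\max\{3R,8\Lambda\}$. For large $N$, we have $m\ge(\delta/5)\log N$, so $s_r(T)\le N^{-14}$.

Let $\mathcal H_a$ be spanned by the first $r$ left singular vectors of $T$, restricted to $U_a$. If $z\notin B(a,\rho)$, column $z$ of $S$ restricts to an element of the domain of $T$, with norm at most $CJ\sqrt N\le N$. The claim follows.
\end{proof}

\section{Proof of Lemma~\ref{good}}\label{appgood}
\begin{proof}
Define
\[
\mu:=\frac1{2k\Lambda},\qquad w:=(2k+4\Lambda+1)^2,\qquad Q:=\frac{41Dw}{\mu},\qquad q:=\frac{40D^3Q}{\mu}.
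\]
Let $x_1,\dots,x_q\in B(a,R)$ have disjoint neighborhoods $W_i:=B(x_i,k+2\Lambda)$. We show that one of them is good. This suffices: a maximal family of exceptional buses with disjoint neighborhoods then has fewer than $q$ members, and every exceptional bus is within $2k+4\Lambda$ of a member. So we can take $q_*:=4qw$.

Put $W:=\bigcup_iW_i\subseteq U$, $G:=S_{WW}$ and $K:=G^{-1}$. By Lemma~\ref{basic}, $G\succeq cI$ and $\|G\|\lesssim1$. If $y\in W$ and all its neighbors along lines in $V$ belong to $W$, then $L_{yW}G=(LS)_{yW}=\one_y^\top$. For such $y$,
\begin{equation}\label{local}
K_{yW}=L_{yW}.
\end{equation}

Starting from the empty program, we build a silent program in $Q$ stages of $D$ rounds each. Only buses of $W$ transmit. Suppose, for a contradiction, that \eqref{agree} fails for every $x_i$ at the start of every stage.

\emph{Step 1: constructing a stage.} Let $y^0,\dots,y^\tau$ be the readings so far, so that $\tau+1\le QD$. Let $\Phi$ be block diagonal with blocks $[\phi_x^0,\dots,\phi_x^\tau]$, $x\in W$. Put
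\[
\mathbf A:=\operatorname{diag}(A_x)_{x\in W}=N^{-20}I+\Phi\Phi^\top,\qquad
\mathbf G:=G\otimes I_D,\qquad \mathbf K:=K\otimes I_D .
\]
The coefficients chosen below are bounded, so $\|\Phi\|\lesssim1$ throughout.

A vector $m=(m_x^s)_{x\in W,\,s\le\tau}$ defines a new injection $u(x)=\sum_{s\le\tau}m_x^sy^s(x)$. In the absence of errors, $Pu$ is a linear function of $(\beta,h^0,\dots,h^\tau)$, and the matrix of this function is linear in $m$. Silence therefore imposes at most $r(1+rQD)\le D^3Q$ homogeneous linear conditions on $m$. Let $\Pi$ be the orthogonal projector onto their solution space. The new vectors $\phi_x$ produced by $m$ are the blocks of $\mathbf G\Phi m$.

For each of the $D$ rounds of the stage, take $m=\Pi g$ with an independent standard Gaussian vector $g$. The new vectors at bus $x$ are independent centered Gaussians with covariance $\Sigma_{xx}$, where
\[
\Sigma:=\mathbf G\Phi\Pi\Phi^\top\mathbf G .
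\]
The sum of their outer products has the law of $\Sigma_{xx}^{1/2}ZZ^\top\Sigma_{xx}^{1/2}$, where $Z$ is a standard Gaussian $D\times D$ matrix. Since $Z$ is almost surely invertible, there is a $c>0$ such that this sum dominates $c\Sigma_{xx}$ with probability at least $1-1/(3qw)$. With probability at least $2/3$, all $D$ vectors $m$ have norm at most a constant $C_*\ge QD$. Both constants depend only on $D,Q,q,w$.

Since $|W|\le qw$, some outcome has all these properties, and we fix it. Let $\mathbf A'$ be the value of $\mathbf A$ after the stage. A positive semidefinite block matrix satisfies $\Sigma\preceq|W|\operatorname{diag}(\Sigma_{xx})$, so
\begin{equation}\label{gain}
\mathbf A'\succeq\mathbf A+c\Sigma .
\end{equation}

\emph{Step 2: the cost of silence.} Put $\mathbf M:=\mathbf K\mathbf A\mathbf K+\Phi\Pi\Phi^\top+N^{-20}I$. Then
\[
\mathbf G\mathbf M\mathbf G=\mathbf A+\Sigma+N^{-20}\mathbf G^2\preceq(1+\|G\|^2)\mathbf A+\Sigma .
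\]
These matrices have bounded size, and $\det\mathbf G\ge c$. So \eqref{gain} gives $\det\mathbf M\lesssim\det\mathbf A'$.

Next, $\mathbf A+\mathbf K\mathbf A\mathbf K=\mathbf M+\Phi(I-\Pi)\Phi^\top$. The last term is positive semidefinite, with rank at most $D^3Q$ and norm $\lesssim1$. Since $\mathbf M\succeq N^{-20}I$,
\begin{equation}\label{upper}
\det(\mathbf A+\mathbf K\mathbf A\mathbf K)\lesssim N^{20D^3Q}\det\mathbf M\lesssim N^{\mu q/2}\det\mathbf A' .
\end{equation}

\emph{Step 3: growth from disagreement.} By (M2), each bus of $B(x_i,k)$ is joined to $x_i$ by a path of at most $2k\Lambda=1/\mu$ lines inside $B(x_i,k+\Lambda)$. Since \eqref{agree} fails for $x_i$, some line $v_iy_i$ in this box has $A_{v_i}\not\preceq N^\mu A_{y_i}$. Equivalently,
\[
\|A_{y_i}^{-1/2}A_{v_i}^{1/2}\|^2>N^\mu .
\]
Put $\mathbf B:=\mathbf A^{-1/2}\mathbf K\mathbf A^{1/2}$. Consider its submatrix with block rows $y_1,\dots,y_q$ and block columns $v_1,\dots,v_q$. All neighbors of $y_i$ lie in $W_i$. So by \eqref{local}, this submatrix is block diagonal, with blocks $-b_{v_iy_i}A_{y_i}^{-1/2}A_{v_i}^{1/2}$. Hence $\mathbf B$ has at least $q$ singular values above $N^{\mu/2}/\Lambda$, and
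\begin{equation}\label{lower}
\det(\mathbf A+\mathbf K\mathbf A\mathbf K)=\det\mathbf A\,\det(I+\mathbf B\mathbf B^\top)\ge cN^{\mu q}\det\mathbf A .
\end{equation}

\emph{Step 4: the contradiction.} By \eqref{upper} and \eqref{lower}, every stage satisfies $N^{\mu q/2}\det\mathbf A\lesssim\det\mathbf A'$. The initial determinant is at least $N^{-20Dqw}$, and the final one is $\lesssim1$. After $Q$ stages, we obtain
\[
N^{Dqw/2}=N^{Q\mu q/2-20Dqw}\lesssim1,
\]
which is false for large $N$. So some $x_i$ satisfies \eqref{agree} at the start of some stage. The program built up to that point shows that $x_i$ is good.
\end{proof}

\section{Proof of Lemma~\ref{spread}}\label{appspread}
\begin{proof}
We describe one cell. All cells run in lockstep and idle when necessary. Let $Y\subseteq U_a$ be the set of informed buses, initially $B(x_a,k)$. A \emph{cut pair} is a pair of adjacent points of $U':=B(a,2R)$, exactly one of which is in $Y$.

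Suppose that there are at least $k$ cut pairs. By the definition of $k$, we can greedily select $D$ of them whose informed ends are more than $4\Lambda$ apart. By (M2), within distance $\Lambda$ of each such end there is a bus $y_i\notin Y$ with a line into $Y$. The $y_i$ are more than $2\Lambda$ apart. So the matrix $H$ with rows $L_{y_iY}$ has orthogonal rows of norm at least $1/\Lambda$.

Since $S_{YY}\succeq cI$, the matrix $HS_{YY}$ has $D=r+1$ singular values that are at least $c$. The condition $P_au=0$ has codimension at most $r$. Hence there is a unit vector $u$ supported on $Y$ with
\[
P_au=0,\qquad \|HS_{YY}u\|\ge c .
\]
Put $g:=Su$. From $(Lg)(y_i)=u(y_i)=0$, we get
\[
\sum_{z\notin Y}L_{y_iz}\,g(z)=-(HS_{YY}u)_i .
\]
So some $z\notin Y$ within distance $\Lambda$ of some $y_i$ has $|g(z)|\ge c$. This $z$ lies in $U_a$.

The buses of $Y$ probe with the bit times $u$. By Lemma~\ref{lowrank}, the corresponding probes of all other cells contribute at most $N^{-12}$ at $z$. Thus $z$ learns the bit, and we add it to $Y$. The successive sets $Y$ do not depend on the bits, so the schedule is known in advance.

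After at most $|U_a|$ such rounds, fewer than $k$ cut pairs remain. Call a row or column of the rectangle $U'$ \emph{mixed} if it contains a cut pair. Fewer than $k$ rows and fewer than $k$ columns are mixed. The box $B(x_a,k)\subseteq U'$ meets more than $k$ rows and more than $k$ columns, so some whole row and some whole column lie in $Y$. Every unmixed row or column meets one of these two, and therefore lies in $Y$. It follows that $|U'\setminus Y|<k^2$.

Consequently, some shell vector $\lambda_{a,i}$ is supported in $Y$. In one last round, every cell probes with its bit times such a vector. The exact response to $\lambda_{a,i}$ is $\one_{B(a,2\Lambda i)}$, which equals one on $B(a,\Lambda)$ and zero on all other cells.
\end{proof}

\section{Proof of Lemma~\ref{long}}\label{applong}
\begin{proof}
Put $O_a:=\{x:|x-a|<2s\}$ and $X:=V\setminus\bigcup_aO_a$. We simulate a grid in which all of $X$ is grounded. Define the symmetric matrix $L_0$ by
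\[
f^\top L_0f=c_0\big(\E_X(f)+f(o)^2\big),
\]
where the constant $c_0>0$ is chosen by Lemma~\ref{basic}(a) so that $L_0\preceq L$.

\emph{Step 1: extension.} We claim that every $f$ agrees on $X$ with some $\tilde f$ satisfying
\begin{equation}\label{extension}
\|\tilde f\|_L^2\le CJ\,f^\top L_0f .
\end{equation}
Treat each $a$ separately, with coordinates centered at $a$. The frame $\Omega:=\{2s\le|x|\le3s\}$ lies in $X$ and is a union of four overlapping rectangles. By Lemma~\ref{basic}(b), $(\osc_\Omega f)^2\le CJ\E_\Omega(f)$.

For $s\le|x|\le2s$, let $\pi(x)\in\Omega$ be a lattice point nearest to $x(4s-|x|)/|x|$. This map fixes the points with $|x|=2s$ and has bounded multiplicity. It sends adjacent points to points joined by a lattice path of bounded length in $\Omega$. Let $f_0$ be any value of $f$ on $\Omega$. Put $\tilde f(x):=f_0$ for $|x|<s$, and
\[
\tilde f(x):=f_0+\big(|x|/s-1\big)\big(f(\pi(x))-f_0\big),\qquad s\le|x|\le2s .
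\]
Then $\E_{B(a,2s)}(\tilde f)\le C\E_\Omega(f)+C(\osc_\Omega f)^2$. Summing over the disjoint frames and using Lemma~\ref{basic}(a) proves \eqref{extension}.

\emph{Step 2: iteration.} By \eqref{extension}, $\ker L_0$ consists of the functions that vanish on $X$. If $f$ is $L$-orthogonal to this kernel, then $\|f\|_L\le\|\tilde f\|_L$, so $f^\top L_0f\ge(c/J)\|f\|_L^2$. The map $I-SL_0$ is self-adjoint for the $L$ inner product. It therefore fixes the kernel and contracts its orthogonal complement by the factor $1-c/J$.

Let $\beta_a$ be the bits. Obtain $v=S\sum_a\beta_a\one_a$ by a probe, and note that $\|v\|_L\lesssim N$. Repeat
\[
v\gets v-SL_0v
\]
$CJ^2$ times. In each step, the buses round $v$ to multiples of $N^{-12}$, compute $L_0v$ by $O(\log N)$ exchanges, and probe with it. The probe is allowed, since $\|L_0v\|_\infty\le C\|v\|_L\lesssim N$. Each step adds an error of $L$-norm at most $N^{-10}$, and later steps do not enlarge it.

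By Lemma~\ref{basic}(c), the result is within $N^{-2}$, in every entry, of the $L$-orthogonal projection of $S\sum_a\beta_a\one_a$ onto $\ker L_0$. No line joins two of the sets $O_a$. So on $O_a$ this projection equals $\beta_ag$, where $g:=(L_{O_aO_a})^{-1}\one_a$.

\emph{Step 3: signal strength.} It remains to show that $g\ge1/N$ on $B(a,s)$. Extend $g$ by zero. By the maximum principle and (M2), $g\ge0$ everywhere and $g>0$ on $B(a,3s/2)$. Also, $g(a)\ge1/L_{aa}\ge c$.

Take $\chi$ equal to one on $B(a,s+\Lambda)$, equal to zero outside $B(a,3s/2)$, and with slope at most $C/s$. Then $\|\chi\|_L\le C$. Apply \eqref{cutoff} with $g$ in place of $f$ and $\chi/g$ in place of $\chi$, where $\chi/g$ is zero off the support of $\chi$. All terms on the right are nonnegative, so
\[
\sum_{\text{lines }xy\text{ in }B(a,s+\Lambda)}b_{xy}\frac{(g(x)-g(y))^2}{g(x)g(y)}\le\|\chi\|_L^2\le C .
\]
Since $(\ln t)^2\le(t-1)^2/t$, (M2) gives $\E_{B(a,s)}(\ln g)\le C$. By Lemma~\ref{basic}(b), $g\ge c\exp(-C\sqrt J)\ge1/N$ on $B(a,s)$.
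\end{proof}

\section{Proof of Lemma~\ref{decomp}}\label{appdecomp}
\begin{proof}
First let $v\ge0$. Following \cite{tai}, let $m_{j,z}$ be the minimum of $v$ over the support of $\varphi_{j,z}$, and put $I_j:=\sum_zm_{j,z}\varphi_{j,z}$. Then $I_0=v$, so
\[
v=I_J+\sum_{j<J}(I_j-I_{j+1}).
\]
Bilinear interpolation at level $j$ reproduces $I_{j+1}$. Hence $I_j-I_{j+1}=\sum_zc_{j,z}\varphi_{j,z}$, with $c_{j,z}:=m_{j,z}-I_{j+1}(z)$.

The value $I_{j+1}(z)$ is a convex combination of numbers $m_{j+1,z'}$ with $|z-z'|\le2^j$. For these $z'$, the support of $\varphi_{j+1,z'}$ contains that of $\varphi_{j,z}$ and lies in $B(z,3\cdot2^j)$. Therefore
\[
0\le c_{j,z}\le\osc_{B(z,3\cdot2^j)}v .
\]
These boxes have bounded overlap, so Lemma~\ref{basic} gives $\sum_zc_{j,z}^2\le CJ\|v\|_L^2$. The four coefficients of $I_J$ lie in $[0,\|v\|_\infty]$ and satisfy the same bound. Summing over $j$ proves the claim for $v\ge0$.

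For general $v$, subtract the decomposition of the negative part $v_-$ from that of the positive part $v_+$. At each bus, all terms of at least one of the two decompositions vanish, which gives the sign property. Finally, $\|v_+\|_L^2+\|v_-\|_L^2\le\|v\|_L^2$, because the off-diagonal entries of $L$ are nonpositive.
\end{proof}

\begin{thebibliography}{99}
\bibitem{chen} J.~Chen and Q.~Zhu, ``A game-theoretic framework for resilient and distributed generation control of renewable energies in microgrids,'' \emph{IEEE Trans. Smart Grid}, 2017, arXiv:1601.04583.
\bibitem{zhang} B.~Zhang, A.~D.~Dom\'inguez-Garc\'ia, and D.~Tse, ``A local control approach to voltage regulation in distribution networks,'' 2013, arXiv:1307.0855.
\bibitem{zhuliu} H.~Zhu and H.~J.~Liu, ``Fast local voltage control under limited reactive power: Optimality and stability analysis,'' \emph{IEEE Trans. Power Syst.}, 2016, arXiv:1510.07013.
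\bibitem{kekatos} V.~Kekatos, L.~Zhang, G.~B.~Giannakis, and R.~Baldick, ``Voltage regulation algorithms for multiphase power distribution grids,'' \emph{IEEE Trans. Power Syst.}, 2016, arXiv:1508.06594.
\bibitem{bolognani} S.~Bolognani, R.~Carli, G.~Cavraro, and S.~Zampieri, ``On the need for communication for voltage regulation of power distribution grids,'' \emph{IEEE Trans. Control Netw. Syst.}, 2019.
\bibitem{talk} M.~Angjelichinoski, \v{C}.~Stefanovi\'c, P.~Popovski, H.~Liu, P.~C.~Loh, and F.~Blaabjerg, ``Multiuser communication through power talk in DC microgrids,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~7, pp.~2006--2021, 2016.
\bibitem{multibus} M.~Angjelichinoski, \v{C}.~Stefanovi\'c, and P.~Popovski, ``Power talk for multibus DC microgrids: Creating and optimizing communication channels,'' 2016, arXiv:1609.08117.
\bibitem{training} M.~Angjelichinoski, A.~Scaglione, P.~Popovski, and \v{C}.~Stefanovi\'c, ``Decentralized DC microgrid monitoring and optimization via primary control perturbations,'' 2017, arXiv:1703.10467.
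\bibitem{rankov} B.~Rankov and A.~Wittneben, ``Spectral efficient protocols for half-duplex fading relay channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, 2007.
\bibitem{geng} Q.~Geng, S.~Kannan, and P.~Viswanath, ``Interactive interference alignment,'' 2012, arXiv:1211.0985.
\bibitem{ozgur} A.~\"Ozg\"ur, O.~L\'ev\^eque, and D.~Tse, ``Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{bebendorf} M.~Bebendorf and W.~Hackbusch, ``Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients,'' \emph{Numer. Math.}, vol.~95, 2003.
\bibitem{colding} T.~H.~Colding and W.~P.~Minicozzi II, ``Harmonic functions on manifolds,'' \emph{Ann. of Math.}, vol.~146, 1997.
\bibitem{kleiner} B.~Kleiner, ``A new proof of Gromov's theorem on groups of polynomial growth,'' \emph{J. Amer. Math. Soc.}, vol.~23, 2010.
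\bibitem{astrakhantsev} G.~P.~Astrakhantsev, ``Method of fictitious domains for a second-order elliptic equation with natural boundary conditions,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~18, 1978.
\bibitem{tai} X.-C.~Tai, ``Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities,'' \emph{Numer. Math.}, vol.~93, 2003.
\bibitem{graeser} C.~Gr\"aser and R.~Kornhuber, ``Multigrid methods for obstacle problems,'' \emph{J. Comput. Math.}, vol.~27, no.~1, pp.~1--44, 2009.
\bibitem{chandra} A.~K.~Chandra, P.~Raghavan, W.~L.~Ruzzo, R.~Smolensky, and P.~Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' \emph{Comput. Complexity}, vol.~6, 1996.
\bibitem{horn} R.~A.~Horn and C.~R.~Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
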